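# Near-centralized control of consensus networks with a bounded number of links per node

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many feedback links per node are needed to approach centralized linear-quadratic performance on an arbitrary graph. Links may join any two nodes and may have gains of either sign. For undirected consensus networks with uniform state and control weights, we prove that a static controller with $O(1/\epsilon)$ links at each node is within a factor $1+\epsilon$ of the centralized optimum for every initial condition. The constant does not depend on the size, degrees, or edge weights of the plant, and the order $1/\epsilon$ is necessary in the worst case even for the $\mathcal H_2$ norm alone. For diffusively coupled identical agents with a bounded modal Riccati gain, we find the exact worst-case exponent of $1/\epsilon$ under the criterion over all initial conditions. It equals $\pi/(2\theta)$, where $\theta\le\pi/2$ is the half-angle of the largest sector to which this gain extends analytically as a function of the Laplacian eigenvalue. A polynomial bound holds for heterogeneous and directed networks under uniform row-sum, column-sum, and stabilizability bounds. For consensus networks, we also give a distributed design that uses only random walks and random peer sampling.**

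***Index Terms*— Consensus, distributed feedback design, fundamental limitations, large-scale systems, spectral sparsification, sparsity-promoting optimal control.**

## I. Introduction

Sparsity-promoting optimal control rests on the premise that a few feedback links can recover most of the performance of a centralized controller. Hassan-Moghaddam and Jovanović [1] search for such links by solving a regularized $\mathcal H_2$ problem with a distributed primal-dual flow, and they apply this method to undirected consensus networks. Computed tradeoff curves support the premise [2], [3]. However, convergence of an optimization algorithm does not tell us whether a good sparse controller exists, or how many links it needs.

Existing guarantees rely on spatial decay of the optimal gain. This approach originates with spatially invariant systems [4] and has been extended to spatially decaying systems [5], [6]. The closest result is that of Shin et al. [7]: on graphs of subexponential growth, truncating the optimal gain to $\kappa$ hops causes a loss that is exponentially small in $\kappa$. Recent resource bounds for dynamic controllers assume polynomial growth [8]. These results give very sparse controllers on lattices with bounded coupling. On general graphs a radius does not control the number of links, since a single hop may reach every node.

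A different line of work applies spectral sparsification [9] to a given consensus network with nonnegative weights [10]. It does not account for control effort, and the centralized optimal gain generally has weights of both signs.

Herein, we remove all assumptions on the growth, degrees, and edge weights of the graph. We call a controller $\epsilon$-optimal if its cost is within a factor $1+\epsilon$ of the centralized optimum for every initial condition. Allowing signed links between arbitrary nodes, we prove the following.

1. For the consensus networks of [1] with $R=rI$, the worst-case number of links per node for $\epsilon$-optimality is $\Theta(1/\epsilon)$, with universal constants (Theorem 1).
2. For identical agents whose modal Riccati gain is bounded, the exact worst-case exponent of $1/\epsilon$ is $\pi/(2\theta)$, where the angle $\theta$ is computed from a single agent (Theorem 2). For scalar agents, the exponent exceeds one precisely when the agent is exponentially unstable.
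3. For heterogeneous and directed networks with identity cost weights and uniform row-sum, column-sum, and Riccati bounds, polynomially many links in $1/\epsilon$ suffice (Theorem 3).

The main idea is to write the optimal gain as a signed mixture of heat kernels. The total variation of the mixture controls sparsity on every graph. Conversely, a sparse controller on a weighted hypercube produces such a mixture.

Several tools are borrowed. We round weights using the theorem of Kyng, Luh, and Song [11]. Analytic continuation of Riccati solutions is used in [4] to obtain spatial decay. The Mellin transform is a standard device for semigroup multipliers [12], and the hypercube argument is inspired by Pisier's study of holomorphic semigroups [13]. Sparsification by sampling walks appears in [14] for matrix polynomials with nonnegative coefficients.

Our presentation is organized as follows. In Section II, we formulate the problem and collect background material. In Section III, we develop the heat-kernel representation and treat consensus networks. In Section IV, we determine the sharp exponent, and in Section V, we consider heterogeneous networks. Section VI gives a distributed design, Section VII contains examples, and Section VIII concludes the paper.

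## II. Problem formulation

We consider $n\ge2$ identical agents,

$$\dot\psi_i = A\psi_i - F\sum_j w_{ij}(\psi_i-\psi_j) + Bu_i + d_i. \tag{1}$$

The weights $w_{ij}=w_{ji}\ge0$ are arbitrary and define the plant graph, whose Laplacian is $L_p$. Let $\Pi:=I-\mathbb 1\mathbb 1^T/n$. The deviation from the average, $\tilde\psi:=(\Pi\otimes I)\psi$, evolves in the range $\mathcal H$ of $\Pi\otimes I$.

A *controller* is a static relative feedback $u=-K\psi$ with $K(\mathbb 1\otimes I)=0$. Nodes $i\ne j$ are *linked* if one of the blocks $K_{ij}$, $K_{ji}$ is nonzero. The *degree* of $K$ is the largest number of links at a node, and $K$ is *undirected* if $K_{ij}=K_{ji}$ for all $i,j$. The closed-loop matrix on $\mathcal H$ is

$$A_K := I\otimes A-L_p\otimes F-(\Pi\otimes B)K .$$

If $A_K$ is Hurwitz, we define $P_K$ on $\mathcal H$ by

$$\tilde\psi(0)^TP_K\,\tilde\psi(0)=\int_0^\infty\Big(\tilde\psi^T(I\otimes Q)\tilde\psi+u^T(I\otimes R)u\Big)\,dt,$$

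where the disturbance is set to zero. The squared $\mathcal H_2$ norm from $d$ to the performance output is $\operatorname{trace}(P_K)$.

Let $P(\lambda)$ be the stabilizing solution of

$$(A-\lambda F)^TP+P(A-\lambda F)+Q-PBR^{-1}B^TP=0, \tag{2}$$

and let $\Phi(\lambda):=R^{-1}B^TP(\lambda)$ be the *modal gain*.

*Assumption 1:* We have $Q\succ0$, $R\succ0$, and $B\ne0$. The pair $(A-\lambda F,B)$ is stabilizable for every $\lambda\ge0$, and $\Phi$ is bounded on $[0,\infty)$.

Let $(\lambda_k,v_k)$, $k=2,\dots,n$, be orthonormal eigenpairs of $L_p$ on $\mathbb 1^\perp$. The usual modal decomposition shows that the centralized optimal cost and gain are

$$P^\star=\sum_k v_kv_k^T\otimes P(\lambda_k),\qquad K^\star=\sum_k v_kv_k^T\otimes\Phi(\lambda_k).$$

Selecting the same entry from every block of $K$ gives an $n\times n$ matrix, which we call a *channel*. The channel of $K^\star$ associated with an entry $\varphi$ of $\Phi$ is $\varphi(L_p)\Pi$.

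For $\epsilon\in(0,1]$, a controller is *$\epsilon$-optimal* if $A_K$ is Hurwitz and

$$P_K\preceq(1+\epsilon)P^\star. \tag{3}$$

This guarantees near-optimal steady-state cost for every disturbance covariance at once. Our object of study is the smallest integer $N(\epsilon)$ such that **every** plant graph, of any size, admits an $\epsilon$-optimal controller of degree at most $N(\epsilon)$.

Throughout, $\|\cdot\|$ denotes the spectral norm. Constants $C,c>0$ may depend on the agent model and on indicated parameters, but never on the graph or on $\epsilon$.

### A. Motivating application

The consensus network of [1] with control weight $rI$ corresponds to

$$A=0,\quad F=B=Q=1,\quad R=r,\qquad \Phi(\lambda)=\sqrt{\lambda^2+1/r}-\lambda. \tag{4}$$

An undirected controller is then a Laplacian with real edge weights,

$$L_x=\sum_{i<j}x_{ij}\,b_{ij}b_{ij}^T,\qquad b_{ij}:=\mathrm e_i-\mathrm e_j .$$

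Up to scaling and an additive constant, $\operatorname{trace}(P_{L_x})$ is the smooth part of the objective function in [1].

We take all pairs of nodes as candidate edges and allow negative weights. Neither negative weights nor edges shared with the plant can be excluded. For example, take three nodes and one plant edge $\{1,2\}$ of weight $w$. The optimal gain has $x_{12}=\Phi(2w)/2-\Phi(0)/6$, which is negative for large $w$. By Lemma 1(b) below, every $\epsilon$-optimal controller shares this sign once $\epsilon$ is small.

### B. Background

*1) Completion of squares:* Let $\Delta:=K-K^\star$. Along closed-loop trajectories, the Riccati equation gives

$$\frac{d}{dt}\tilde\psi^TP^\star\tilde\psi=-\tilde\psi^T(I\otimes Q)\tilde\psi-u^T(I\otimes R)u+\tilde\psi^T\Delta^T(I\otimes R)\Delta\tilde\psi. \tag{5}$$

For a stabilizing controller, integration yields

$$P_K-P^\star=\int_0^\infty e^{A_K^Tt}\Delta^T(I\otimes R)\Delta\, e^{A_Kt}\,dt. \tag{6}$$

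*Lemma 1:* Let Assumption 1 hold.

(a) If $\|\Delta\|^2\le\epsilon\,\lambda_{\min}(Q)/(2\lambda_{\max}(R))$, then $K$ is $\epsilon$-optimal.

(b) For each $\Lambda>0$ there are $\epsilon_\Lambda,C_\Lambda>0$ with the following property. If $\|L_p\|\le\Lambda$, $\epsilon\le\epsilon_\Lambda$, and $K$ is $\epsilon$-optimal, then $\|\Delta\|\le C_\Lambda\sqrt\epsilon$.

*Proof:* In (a), the last term of (5) is at most $(\epsilon/2)\,\tilde\psi^T(I\otimes Q)\tilde\psi$. Hence $\tilde\psi^TP^\star\tilde\psi$ is a strict Lyapunov function, and integration gives $(1-\epsilon/2)P_K\preceq P^\star$. This implies (3).

In (b), continuity of $P(\cdot)$ bounds $\|P^\star\|$ and $\|A_{K^\star}\|$ in terms of $\Lambda$. We use $(I-A_K)^{-1}=\int_0^\infty e^{-t}e^{A_Kt}dt$, the Cauchy–Schwarz inequality, (3), and (6) to obtain $\|\Delta(I-A_K)^{-1}\|\le C\sqrt\epsilon$. Since $\Delta$ vanishes on $\mathcal H^\perp$,

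$$\|\Delta\|\le C\sqrt\epsilon\,\|I-A_K\|\le C\sqrt\epsilon\,\big(1+\|A_{K^\star}\|+\|B\|\,\|\Delta\|\big).$$

For small $\epsilon$, the last term can be absorbed into the left-hand side. ■

*2) Sparsification:* We use the following result of [11]. Let $\xi_e$ be independent, finitely supported scalar random variables, let $b_e$ be vectors, and set $\sigma^2:=\|\sum_e\operatorname{Var}(\xi_e)(b_eb_e^T)^2\|$. Then some outcome satisfies

$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)\,b_eb_e^T\Big\|\le4\sigma. \tag{7}$$

*Lemma 2:* Let the real edge weights $x$ satisfy $\sum_j|x_{ij}|\le M$ for every $i$. For each $\delta>0$, there are weights $y$, supported on the support of $x$, such that $\|L_y-L_x\|\le\delta$ and $L_y$ has degree at most $1024M^2/\delta^2$.

*Proof:* Since $\|L_x\|\le2M$, we may take $y=0$ unless $\delta\le2M$. Suppose first that $x\ge0$, and set $\eta:=\delta^2/(256M)$. Let $\xi_e$ be the unbiased rounding of $x_e$ to the adjacent multiples of $\eta$. Then $\operatorname{Var}(\xi_e)\le\eta x_e$ and $(b_eb_e^T)^2=2b_eb_e^T$, so $\sigma^2\le4\eta M=\delta^2/64$.

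By (7), some outcome $y$ satisfies $\|L_y-L_x\|\le\delta/2$. The diagonal entries of $L_y$ are therefore at most $2M$. Each nonzero weight is at least $\eta$, so the degree is at most $2M/\eta=512M^2/\delta^2$. For signed $x$, apply this argument to the positive and negative parts. ■

Lemma 2 is an existence statement. Applying the algorithm of [9] to the two parts gives a deterministic polynomial-time construction with *average* degree $O(M^2/\delta^2)$.

## III. Heat-kernel representation

For a finite real measure $\mu$ on $[0,\infty)$, let $\|\mu\|$ be its total variation and let $\hat\mu(\lambda):=\int e^{-\lambda t}d\mu(t)$. Then

$$\hat\mu(L_p)\Pi=\int\Big(e^{-tL_p}-\frac1n\mathbb 1\mathbb 1^T\Big)\,d\mu(t).$$

Both matrices in the integrand are symmetric and stochastic, whatever the plant graph. Consequently,

$$\hat\mu(L_p)\Pi=L_x\quad\text{for weights } x \text{ with}\quad\max_i\sum_j|x_{ij}|\le2\|\mu\|. \tag{8}$$

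*Proposition 1:* Let Assumption 1 hold. There are $c_0,C>0$ with the following property. Suppose that for each entry $\varphi$ of $\Phi$ there is a measure $\mu$ with

$$\sup_{\lambda\ge0}|\varphi(\lambda)-\hat\mu(\lambda)|\le c_0\sqrt\epsilon,\qquad\|\mu\|\le M .$$

Then every plant graph admits an undirected $\epsilon$-optimal controller of degree at most $CM^2/\epsilon$.

*Proof:* In each channel, apply Lemma 2 to (8) with $\delta=c_0\sqrt\epsilon$. The result is within $2c_0\sqrt\epsilon$ of $\varphi(L_p)\Pi$. The number of channels depends only on the agent, so Lemma 1(a) applies when $c_0$ is small enough. The degrees of the channels add. ■

For consensus networks the representation is exact. The classical Laplace transform of the Bessel function $J_1$ [15, Sec. 13.2] gives

$$\sqrt{\lambda^2+1/r}-\lambda=\hat\mu_r(\lambda),\qquad d\mu_r(t):=\frac{J_1(t/\sqrt r)}{\sqrt r\,t}\,dt. \tag{9}$$

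Since $J_1(t)=O(t)$ at zero and $J_1(t)=O(t^{-1/2})$ at infinity,

$$\|\mu_r\|=\frac{\beta}{\sqrt r},\qquad\beta:=\int_0^\infty\frac{|J_1(t)|}{t}\,dt<\infty .$$

Setting $\lambda=0$ in (9) shows that $\beta\ge1$.

**Theorem 1:** Consider the consensus network (4), with any $r>0$ and $\epsilon\in(0,1]$.

(a) Every plant graph admits an undirected $\epsilon$-optimal controller of degree at most $8192\,\beta^2/\epsilon$.

(b) Let the plant be the complete graph with $L_p=\frac{3}{4\sqrt r}\Pi$. If a stabilizing controller of degree $D$, directed or not, satisfies $\operatorname{trace}(P_K)\le(1+\epsilon)\operatorname{trace}(P^\star)$, then
$$D+1>\min\{n/2,\ 1/(64\epsilon)\}.$$

*Proof:* (a) By (8) and (9), Lemma 2 applies to $K^\star$ with $M=2\beta/\sqrt r$. Take $\delta^2=\epsilon/(2r)$ and use Lemma 1(a).

(b) By rescaling time, we may take $r=1$. Then $K^\star=\Pi/2$, $\operatorname{trace}(P^\star)=(n-1)/2$, and $A_K=-(\tfrac54I+\Pi\Delta)$ on $\mathbb 1^\perp$.

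Let $\Sigma\succ0$ solve $A_K\Sigma+\Sigma A_K^T=-I$ on $\mathbb 1^\perp$. Denote its orthonormal eigenpairs by $(s_k,z_k)$ and put $\delta_k:=\|\Delta z_k\|$. The Lyapunov equation gives

$$1/s_k=2\big(\tfrac54+z_k^T\Delta z_k\big)\le2\big(\tfrac54+\delta_k\big).$$

By (6), $\sum_ks_k\delta_k^2=\operatorname{trace}(P_K-P^\star)\le\epsilon n/2$. Thus $\sum_k\delta_k^2/(\tfrac54+\delta_k)\le\epsilon n$, and

$$\sum_{\delta_k\le5/4}\delta_k^2\le\tfrac52\epsilon n,\qquad\sum_{\delta_k>5/4}\delta_k\le2\epsilon n. \tag{10}$$

Let $Z$ be the symmetric zero-one matrix that marks the links and the diagonal, and put $\bar D:=D+1$. Then $\|Z\|\le\bar D$ and $\|Z\|_F^2\le n\bar D$. Since the rows of $K$ sum to zero, $\langle K,Z\rangle=0$. On the other hand, $\langle K^\star,Z\rangle\ge(n-\bar D)/2$. If $\bar D\le n/2$, then (10) yields

$$\frac n4\le|\langle\Delta,Z\rangle|\le\sum_k\delta_k\|Zz_k\|\le n\sqrt{\tfrac52\epsilon\bar D}+2n\epsilon\bar D .$$

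This inequality fails when $\epsilon\bar D\le1/64$. ■

## IV. Sharp sparsity exponent

For general agents, the modal gain need not be the Laplace transform of a finite measure. We show that the price of approximating it by one is determined by its complex singularities. Let

$$S_\vartheta:=\{\lambda\ne0:\ |\arg\lambda|<\vartheta\},$$

and define the *critical angle* $\theta$ as the supremum of all $\vartheta\le\pi/2$ for which $\Phi$ extends holomorphically to $S_\vartheta$.

**Theorem 2:** Under Assumption 1, we have $\theta>0$ and

$$\limsup_{\epsilon\to0}\ \frac{\log N(\epsilon)}{\log(1/\epsilon)}=\frac{\pi}{2\theta}. \tag{11}$$

The upper bound is attained by undirected controllers. Moreover, $N(\epsilon)+1\ge c/\epsilon$ for all small $\epsilon$. If the entries of $\Phi$ are Laplace transforms of finite measures, then $N(\epsilon)=\Theta(1/\epsilon)$.

We prove the two bounds separately.

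### A. Upper bound

*Lemma 3:* Under Assumption 1, $\theta>0$. For each entry $\varphi$ of $\Phi$, each $\vartheta\in(0,\theta)$, and each $\delta\in(0,1)$, there is a finite real measure $\mu$ with

$$\sup_{\lambda\ge0}|\varphi(\lambda)-\hat\mu(\lambda)|\le\delta,\qquad\|\mu\|\le C_\vartheta\,\delta^{\,1-\pi/(2\vartheta)} .$$

*Proof:* The derivative of (2) with respect to $P$, at the stabilizing solution, is an invertible Lyapunov operator. By the implicit function theorem, $P$ is analytic near every $\lambda\ge0$.

Since $P(\lambda)$ is the unique positive definite solution of (2), its graph is semialgebraic. Hence $\varphi$ is an algebraic function. For large $|\lambda|$, it is given by a convergent series in fractional powers of $\lambda$, and boundedness excludes positive powers. Combining this expansion with analyticity on compact intervals gives $\theta>0$.

Fix $\vartheta'\in(\vartheta,\theta)$ and define

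$$\Psi(\lambda):=\varphi(\lambda)-\varphi(\infty)-\frac{\varphi(0)-\varphi(\infty)}{1+\lambda}.$$

The subtracted terms are Laplace transforms of fixed finite measures, so it suffices to approximate $\Psi$. The expansions at zero and infinity give $\nu>0$ such that

$$|\Psi(\lambda)|\le C\min\{|\lambda|^\nu,|\lambda|^{-\nu}\}\qquad\text{for }|\arg\lambda|\le\vartheta'.$$

Let $g(\omega):=\int_{\mathbb R}\Psi(e^s)e^{-i\omega s}ds$. This function is smooth, and shifting the contour to $\operatorname{Im}s=\pm\vartheta'$ gives

$$|g(\omega)|+|g'(\omega)|\le Ce^{-\vartheta'|\omega|}. \tag{12}$$

For $\Omega\ge1$, choose a smooth cutoff $0\le\chi\le1$ that equals one on $[-\Omega,\Omega]$, vanishes outside $[-\Omega-1,\Omega+1]$, and has $|\chi'|\le2$. By Fourier inversion and (12), the function

$$\Psi_\Omega(\lambda):=\frac1{2\pi}\int\chi(\omega)g(\omega)\lambda^{i\omega}d\omega$$

is within $Ce^{-\vartheta'\Omega}$ of $\Psi$ on $(0,\infty)$.

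We next express $\Psi_\Omega$ as a Laplace transform. Define the Schwartz function

$$h(y):=\frac1{2\pi}\int\frac{\chi(\omega)g(\omega)}{\Gamma(1-i\omega)}\,e^{-i\omega y}\,d\omega .$$

The identity $\int_0^\infty\lambda e^{-\lambda t}t^{-i\omega}dt=\Gamma(1-i\omega)\lambda^{i\omega}$ and integration by parts give

$$\Psi_\Omega(\lambda)=\int_0^\infty\lambda e^{-\lambda t}h(\log t)\,dt=\int_0^\infty e^{-\lambda t}\,h'(\log t)\,\frac{dt}{t}.$$

Thus $\Psi_\Omega=\hat\mu$ for a measure with $\|\mu\|=\|h'\|_{L^1}$. The approximation extends to $\lambda=0$ by continuity.

Put $\gamma(\omega):=\omega\chi(\omega)g(\omega)/\Gamma(1-i\omega)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|h'\|_{L^1}\le C\big(\|\gamma\|_{L^2}+\|\gamma'\|_{L^2}\big).$$

Stirling's formula bounds $1/\Gamma(1-i\omega)$ and its derivative by $C(1+|\omega|)e^{\pi|\omega|/2}$. Together with (12), this gives

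$$\|\mu\|\le C\,\Omega^3e^{(\pi/2-\vartheta')\Omega}.$$

Choose $\Omega=\log(C/\delta)/\vartheta'$ with $C$ sufficiently large, and replace $\mu$ by its real part. The factor $\Omega^3$ is absorbed because $\vartheta<\vartheta'$. ■

Applying Proposition 1 with $\delta=c_0\sqrt\epsilon$ gives

$$N(\epsilon)\le C_\vartheta\,\epsilon^{-\pi/(2\vartheta)}\qquad\text{for every }\vartheta<\theta. \tag{13}$$

In particular, $N(\epsilon)$ is finite.

### B. Lower bound

The next lemma extracts a bounded holomorphic function from sparse controllers. It places no restriction on the location, sign, or size of their gains.

*Lemma 4:* Let Assumption 1 hold, let $\varphi$ be an entry of $\Phi$, and let $\Lambda>0$. Put $f(s):=\varphi(\Lambda(1-e^{-s}))$. For each $\epsilon\le\epsilon_\Lambda$, there is a holomorphic function $G$ on $\operatorname{Re}s>0$ such that

$$\sup_{s>0}|G(s)-f(s)|\le\delta,\qquad\sup_{\operatorname{Re}s>0}|G(s)|\le M,$$

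where $\delta:=C_\Lambda\sqrt\epsilon$ and $M:=|\varphi(\Lambda)|+\delta\sqrt{N(\epsilon)+1}+1$.

*Proof:* Let the nodes be the $n=2^m$ points of $\{-1,1\}^m$. For $\tau>0$, let $T$ be the transition matrix that flips each coordinate independently with probability $(1-e^{-\tau})/2$. The matrix $L_p:=\Lambda(I-T)$ is the Laplacian of a connected weighted graph, and $\|L_p\|\le\Lambda$. Its eigenvectors are the characters $\chi_U(x)=\prod_{i\in U}x_i$, with eigenvalues $\Lambda(1-e^{-\tau|U|})$.

Choose an $\epsilon$-optimal controller of degree at most $N(\epsilon)$. Let $X$ be its channel associated with $\varphi$, and let $X^\star:=\varphi(L_p)\Pi$. Lemma 1(b) gives

$$\|X-X^\star\|\le\delta. \tag{14}$$

*Step 1: The entries of $X$ have bounded total mass.* Fix $\tau$ and let $m\to\infty$. All but a vanishing fraction of the sets $U$ have $|U|\ge m/4$, so $\|X^\star-\varphi(\Lambda)I\|_F=o(\sqrt n)$. By (14),

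$$\|X-\varphi(\Lambda)I\|_F\le\sqrt n\,(\delta+o(1)).$$

This matrix has at most $n(N(\epsilon)+1)$ nonzero entries. For sufficiently large $m$, the Cauchy–Schwarz inequality therefore gives

$$\frac1n\sum_{x,y}|X_{xy}|\le M. \tag{15}$$

*Step 2: Averaging over characters.* For $1\le k\le m$, let $\kappa_k(x,y)$ be the average of $\chi_U(x)\chi_U(y)$ over all $U$ with $|U|=k$. Averaging the quadratic forms of (14) at these characters yields

$$\Big|\frac1n\sum_{x,y}X_{xy}\,\kappa_k(x,y)-f(\tau k)\Big|\le\delta .$$

Let $\rho_{xy}:=x^Ty/m$. The power $\rho_{xy}^k$ is the same average with the $k$ coordinates sampled with replacement. A repetition has probability at most $k^2/(2m)$, so $|\kappa_k(x,y)-\rho_{xy}^k|\le k^2/m$. Define

$$G_{\tau,m}(s):=\frac1n\sum_{\rho_{xy}\ne0}X_{xy}\,|\rho_{xy}|^{s/\tau}.$$

By (15), this function is holomorphic and bounded by $M$ on the right half-plane. For even $k$ with $2\le k\le m$,

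$$|G_{\tau,m}(\tau k)-f(\tau k)|\le\delta+Mk^2/m. \tag{16}$$

*Step 3: Passage to the limit.* Take $\tau_j\to0$, and choose $m_j\ge\tau_j^{-3}$ large enough for (15). By Montel's theorem, a subsequence of $G_{\tau_j,m_j}$ converges locally uniformly to a holomorphic function $G$ with $|G|\le M$. Given $s>0$, choose even integers $k_j$ with $\tau_jk_j\to s$. Then $k_j^2/m_j\to0$, and (16) gives $|G(s)-f(s)|\le\delta$. ■

*Proof of Theorem 2:* The upper bound in (11) is (13).

We first prove that $N(\epsilon)+1\ge c/\epsilon$. Since $B\ne0$ and $P(1)\succ0$, some entry of $\Phi$ has $\varphi(1)\ne0$. Take $L_p=\Pi$ with $n\ge2(N(\epsilon)+1)$, and let $X$ be the corresponding channel of an $\epsilon$-optimal controller of degree at most $N(\epsilon)$.

Let $z$ be the indicator vector of node $1$ and the nodes linked to it. Then $\mathrm e_1^TXz=0$ and $\mathrm e_1^T\Pi z\ge1/2$. For small $\epsilon$, Lemma 1(b) gives

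$$|\varphi(1)|/2\le\|X-\varphi(1)\Pi\|\,\|z\|\le C\sqrt{\epsilon\,(N(\epsilon)+1)} .$$

This proves the claimed bound, and hence (11) when $\theta=\pi/2$. Together with Proposition 1, it also proves the last assertion of the theorem.

Now let $\theta<\pi/2$. Suppose, for contradiction, that $N(\epsilon)=O(\epsilon^{-\alpha})$ for some $\alpha$ with $1<\alpha<\pi/(2\theta)$. Fix an entry $\varphi$ and $\Lambda>0$. For all large $j$, Lemma 4 with $\epsilon=4^{-j}$ provides a function $G_j$. The differences $H_j:=G_{j+1}-G_j$ satisfy

$$|H_j|\le C2^{-j}\ \text{ on }(0,\infty),\qquad|H_j|\le C2^{j(\alpha-1)}\ \text{ on }\operatorname{Re}s>0,$$

where $C$ may depend on $\Lambda$. The three-lines theorem in the variable $\log s$ gives

$$|H_j(s)|\le C\,2^{-j\,(1-2\alpha|\arg s|/\pi)} .$$

Thus $G_j$ converges locally uniformly on $S_{\pi/(2\alpha)}$, and its limit is a holomorphic extension of $\varphi(\Lambda(1-e^{-s}))$.

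Finally, fix $\vartheta<\pi/(2\alpha)$ and $\varrho>0$. For sufficiently large $\Lambda$, the map

$$\lambda\mapsto-\log(1-\lambda/\Lambda)=(\lambda/\Lambda)\big(1+O(\varrho/\Lambda)\big)$$

sends $S_\vartheta\cap\{|\lambda|<\varrho\}$ into $S_{\pi/(2\alpha)}$. Hence $\varphi$ extends holomorphically to each such truncated sector. By the identity theorem, these extensions agree on overlaps. Every entry of $\Phi$ therefore extends to $S_{\pi/(2\alpha)}$, contradicting $\theta<\pi/(2\alpha)$. ■

## V. Heterogeneous and directed networks

Identical agents and symmetric coupling are not needed for a bound independent of network size. In this section, we consider the full-network model

$$\dot\psi=\mathbf A\psi+\mathbf Bu,\qquad\text{with cost }\int_0^\infty\big(\|\psi\|^2+\|u\|^2\big)\,dt .$$

We allow arbitrary static state feedback and define $\epsilon$-optimality by (3) on the whole state space. The identity (5) and Lemma 1(a) remain valid. The proof below adapts the polynomial approximation of inverses used for spatial decay in [7], [16], tracking row sums in place of distances.

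**Theorem 3:** For each $M\ge1$, there is $C_M$ with the following property. Suppose that

1. $\mathbf A_{ii}+\sum_{j\ne i}|\mathbf A_{ij}|\le M$ and $\mathbf A_{ii}+\sum_{j\ne i}|\mathbf A_{ji}|\le M$ for all $i$;
2. every row and column of $\mathbf B$ has $\ell_1$ norm at most $M$;
3. $(\mathbf A,\mathbf B)$ is stabilizable and the Riccati solution satisfies $P^\star\preceq MI$.

Then, for every $\epsilon\in(0,1]$, there is an $\epsilon$-optimal gain with at most $C_M\epsilon^{-C_M}$ nonzero entries in each row and column.

*Proof:* Let $\alpha:=M+1$ and $E(t):=e^{(\mathbf A-\alpha I)t}$. By the first condition, $E(t)$ has induced $\ell_1$, $\ell_2$, and $\ell_\infty$ norms at most $e^{-t}$. For signals on $[0,\infty)$, define

$$(\mathcal O\psi_0)(t):=E(t)\psi_0,\qquad(\mathcal Gf)(t):=\int_0^tE(t-s)f(s)\,ds .$$

These operators and their adjoints are contractions both in the $L^2(\ell_2)$ and in the $L^\infty(\ell_\infty)$ norms. The dynamics with initial state $\psi_0$ are equivalent to

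$$\mathcal C(\psi,u):=(I-\alpha\mathcal G)\psi-\mathcal G\mathbf Bu=\mathcal O\psi_0 .$$

The operator $\mathcal M:=\mathcal C\mathcal C^*$ has norm at most $b:=(1+\alpha)^2+M^2$ on both signal spaces.

We claim that $\mathcal M$ is uniformly positive on $L^2$. Given $f\in L^2$, solve

$$\dot y=\mathbf Ay+\mathbf Bu+\alpha f,\qquad u=-K^\star y,\qquad y(0)=0 .$$

Differentiating $y^TP^\star y$ and integrating gives $\|y\|_{L^2}^2+\|u\|_{L^2}^2\le2\alpha M\|y\|_{L^2}\|f\|_{L^2}$. Moreover, $\mathcal C(f+y,u)=f$. Thus $\mathcal C$ has a right inverse of norm at most $1+2\alpha M$, and $\mathcal M\succeq(1+2\alpha M)^{-2}I$.

The optimal trajectory is the minimum-norm solution of $\mathcal C(\psi,u)=\mathcal O\psi_0$. Therefore

$$P^\star=\mathcal O^*\mathcal M^{-1}\mathcal O=\sum_{k\ge0}Y_k,\qquad Y_k:=b^{-1}\mathcal O^*(I-\mathcal M/b)^k\mathcal O .$$

Each $Y_k$ is symmetric and has absolute row sums at most $2^k$. Also, $\|Y_k\|\le(1-c)^k$ with $c:=b^{-1}(1+2\alpha M)^{-2}$.

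For a suitable $k_0=O(\log(2/\epsilon))$, the gain $K':=\mathbf B^T\sum_{k<k_0}Y_k$ is within $\delta:=\frac12\sqrt{\epsilon/2}$ of $K^\star=\mathbf B^TP^\star$. Its absolute row and column sums are at most $M2^{k_0}$.

Regard $K'$ as the off-diagonal block of a signed Laplacian on the bipartite graph of inputs and states. Lemma 2 gives $K$ with $\|K-K'\|\le\delta$ and at most $1024M^24^{k_0}/\delta^2$ nonzero entries in each row and column. Lemma 1(a) completes the proof. ■

## VI. Distributed implementation

For the consensus network (4), the representation (9) gives a design that needs no Riccati solver, matrix inversion, or averaging across processors. We assume that each node knows its incident plant weights and can contact a uniformly random node.

Set $\kappa:=\sqrt{\epsilon/(8r)}$ and $d\mu(t):=e^{-\kappa t}d\mu_r(t)$. Each node $i$ performs the following two steps $s$ times, independently.

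1. Draw $\tau$ from $|\mu|/\|\mu\|$. Run a random walk from $i$, with jump rates $w_{jk}$, for time $\tau$. If it ends at $j$, add $-\operatorname{sign}(J_1(\tau/\sqrt r))\,\|\mu\|/(2s)$ to $x_{ij}$.
2. Draw a uniformly random node $k$ and add $\Phi(\kappa)/(2s)$ to $x_{ik}$.

Self-loops are discarded, so each node initiates at most $2s$ links.

*Proposition 2:* Let $\epsilon\in(0,1]$, $\eta\in(0,1)$, and $s\ge43\beta^2\epsilon^{-1}\log(2n/\eta)$. For every plant graph, the controller $L_x$ is $\epsilon$-optimal with probability at least $1-\eta$. The mean duration of a walk is $O(\sqrt r\,\epsilon^{-1/4})$.

*Proof:* For a symmetric stochastic matrix $H$, we have $\sum_{i,j}H_{ij}b_{ij}b_{ij}^T=2(I-H)$. Hence

$$\mathbb EL_x=\Phi(\kappa)\Pi-\int(I-e^{-tL_p})\,d\mu(t)=\Phi(L_p+\kappa I)\Pi .$$

Since $|\Phi'|\le1$, this matrix is within $\kappa$ of $K^\star$.

Put $\bar m:=\beta/\sqrt r$, which bounds $\|\mu\|$, $\Phi(\kappa)$, and $\kappa$. The matrix $L_x-\mathbb EL_x$ is a sum of independent centered symmetric matrices of norm at most $\rho:=2\bar m/s$. By the identity above, their second moments sum to a matrix of norm at most $v:=2\bar m^2/s$. The matrix Bernstein inequality [17] gives

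$$\mathbb P\big(\|L_x-\mathbb EL_x\|\ge\kappa\big)\le2n\exp\Big(-\frac{\kappa^2/2}{v+\rho\kappa/3}\Big)\le2n\exp\Big(-\frac{3s\epsilon}{128\beta^2}\Big)\le\eta .$$

Outside this event, $\|L_x-K^\star\|^2\le4\kappa^2=\epsilon/(2r)$, and Lemma 1(a) applies.

Finally, $\|\mu\|\ge\Phi(\kappa)\ge(\sqrt2-1)/\sqrt r$, while

$$\int t\,d|\mu|(t)=\int_0^\infty e^{-\kappa\sqrt r\,y}|J_1(y)|\,dy=O(\epsilon^{-1/4}).$$

Dividing by $\|\mu\|$ proves the bound on the duration. ■

## VII. Examples

*1) Scalar agents:* Replace $A=0$ in (4) by $A=a$. Then

$$\Phi(\lambda)=\sqrt{(\lambda-a)^2+1/r}-(\lambda-a).$$

For $a\le0$, this is the Laplace transform of the finite measure $e^{at}d\mu_r(t)$, so $N(\epsilon)=\Theta(1/\epsilon)$. For $a>0$, the branch points $a\pm i/\sqrt r$ lie in the right half-plane, and the exponent (11) equals

$$\frac{\pi}{2\arctan\big(1/(a\sqrt r)\big)}>1 .$$

Consensus networks thus lie exactly at the transition. The exponent is two when $a\sqrt r=1$, and it grows without bound as control becomes more expensive.

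*2) Swing dynamics:* Consider $\ddot\phi+\gamma\dot\phi+L_p\phi=u+d$ with $\gamma\ge0$, $Q=\operatorname{diag}(q_1,q_2)\succ0$, and $R=1$. Solving (2) gives $\Phi=[\,k_1\ \ k_2\,]$, where

$$k_1=\sqrt{\lambda^2+q_1}-\lambda,\qquad k_2=\sqrt{\gamma^2+q_2+2k_1}-\gamma .$$

By (9), $k_1$ is the Laplace transform of an integrable function. Writing $k_1=q_1/(\lambda+\sqrt{\lambda^2+q_1})$ shows that $\operatorname{Re}k_1\ge0$ on the closed right half-plane.

The Wiener–Lévy theorem states that a function holomorphic near the closure of the range of such a transform maps it to the Laplace transform of a finite measure [18]. It applies to $k_2$. Hence $N(\epsilon)=\Theta(1/\epsilon)$, uniformly over all grid topologies and line strengths.

*3) Directed networks:* Let $\mathbf A=-L$, where $L$ is the Laplacian of a weight-balanced digraph with arbitrary nonnegative weights, and let $\mathbf B=I$. The feedback $u=-\psi$ has cost at most $\|\psi(0)\|^2$, so $P^\star\preceq I$. Theorem 3 applies with $M=1$ to all such networks.

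## VIII. Concluding remarks

We have shown that every undirected consensus network with uniform cost weights admits an $\epsilon$-optimal controller with $O(1/\epsilon)$ signed links at each node, and that this order cannot be improved. For identical agents satisfying Assumption 1, the worst-case exponent is fixed by the angle of the first complex singularity of the modal gain. For consensus networks, random walks and peer sampling construct such a controller with an additional logarithmic factor in the number of links.

The constants have not been optimized, and the results do not cover a prescribed set of candidate edges. When $\theta<\pi/2$, the lower bound in Theorem 2 uses the requirement (3) over all initial conditions. Determining the exponent for the $\mathcal H_2$ norm alone in that regime remains open; it is at most $\pi/(2\theta)$.

## References

[1] S. Hassan-Moghaddam and M. R. Jovanović, "Distributed proximal augmented Lagrangian method for nonsmooth composite optimization," in *Proc. American Control Conference*, 2018.

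[2] F. Lin, M. Fardad, and M. R. Jovanović, "Design of optimal sparse feedback gains via the alternating direction method of multipliers," *IEEE Trans. Automat. Control*, vol. 58, no. 9, 2013.

[3] S. Hassan-Moghaddam and M. R. Jovanović, "Topology design for stochastically-forced consensus networks," *IEEE Trans. Control Netw. Syst.*, 2018; also arXiv:1506.03437.

[4] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Automat. Control*, vol. 47, no. 7, 2002.

[5] N. Motee and Q. Sun, "Sparsity and spatial localization measures for spatially distributed systems," *SIAM J. Control Optim.*, vol. 55, no. 1, 2017.

[6] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376.

[7] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, no. 3, 2023.

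[8] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[9] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[10] M. Siami and N. Motee, "Abstraction of linear consensus networks with guaranteed systemic performance measures," arXiv:1709.01150.

[11] R. Kyng, K. Luh, and Z. Song, "Four deviations suffice for rank 1 matrices," *Adv. Math.*, vol. 375, 2020.

[12] M. G. Cowling, "Harmonic analysis on semigroups," *Ann. of Math.*, vol. 117, 1983.

[13] G. Pisier, "Holomorphic semi-groups and the geometry of Banach spaces," *Ann. of Math.*, vol. 115, 1982.

[14] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng, "Spectral sparsification of random-walk matrix polynomials," arXiv:1502.03496.

[15] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

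[16] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] E. Hille and R. S. Phillips, *Functional Analysis and Semi-Groups*. American Mathematical Society, 1957.
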